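\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Sbar}{\tilde{\mathcal{S}}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1.}}

\title{A Short Proof that Human-Alignment Yields\\
Near-Optimal Monotone Decision Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who decides with the help of a classifier has two confidence values
to weigh, her own and the classifier's. Corvelo Benz and Gomez Rodriguez
showed that, if these values are $\alpha$-aligned, some decision policy that is
monotone in both of them is optimal up to an explicit multiple of $\alpha$.
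Their proof repairs an optimal policy and analyzes the result in six cases.
Here, we write down a monotone policy directly and bound its loss with one
pointwise inequality and one expectation. The proof needs no auxiliary lemmas
and gives the full theorem with a smaller constant. Separately, we show that
tuning the policy's single cutoff gives the best possible constant.
\end{abstract}

\section{Introduction}

Classifiers often advise people who keep the final say, such as a physician
choosing whether to treat or an officer choosing whether to grant a loan.
One expects such a person to act monotonically: if she takes the action at
given levels of her own and the classifier's confidence, she also takes it at
higher levels. Corvelo Benz and Gomez Rodriguez~\cite{cg23} showed that this
behavior can be suboptimal even if the classifier is perfectly calibrated.
Their main theorem states that it costs little under a condition they call
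human-alignment.

Their proof~\cite[Appendix~A.3]{cg23} takes several pages. It starts from an
optimal randomized policy, collects the noise values at which that policy
violates monotonicity, and overwrites its decisions on unions of these sets.
It then checks monotonicity in three cases and bounds the loss in three more,
keeping track of the instances exempt from alignment at each pair of
confidence values. In this paper, we show that these steps can be dropped.

\xhdr{Our contributions}
We prove the theorem using the following policy: act whenever the probability
of a positive label exceeds the break-even probability by more than $\alpha/2$
at the current pair of confidence values or at some lower pair. This policy is
monotone by transitivity. Thanks to the margin $\alpha/2$, both kinds of wrong
decision obey the same bound, and the exempt instances can be paid for all at
once. The complete proof is Appendix~\ref{app:main}. As a complement, on which
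that proof does not depend, we determine the optimal constant for every
utility function.

\xhdr{Further related work}
The closest argument is the original one. Its thresholds $\hat b_h$ already
describe the upward closure of the pairs that reach the break-even
probability, and they serve there to guide the repair. We add a margin and use
the closure itself as the policy. Later, the same authors studied alignment in
a human subject experiment~\cite{cg25} and, with Straitouri, in online
learning~\cite{csg26}. The latter work shows that a threshold policy is
optimal under perfect alignment. It also reports a bound under imperfect
alignment for the policy its algorithm learns.\footnote{We rely on the account
of this bound in the main text of~\cite{csg26} and have not examined its proof
in their Appendix~B.} That algorithm picks a separate threshold for each level
of human confidence, so its policy need not be monotone in that confidence,
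and the alignment errors used there exempt no instances.

Our tools are classical. A running supremum shifted by half the largest
violation is the standard monotone approximation to a nearly monotone
function; see Ubhaya~\cite{ubhaya} and Badora et
al.~\cite[Corollary~10]{bkp}. Our policy thresholds this approximation, and we
bound its loss as one does for plug-in classifiers~\cite[Chapter~2]{dgl}. For
the optimal constant, we average over a random cutoff, a familiar device in
randomized rounding~\cite{btv}. We use none of these works as a black box.

\section{A Model of AI-Assisted Decision Making}

We work in the structural causal model of~\cite{cg23}. Independent exogenous
variables $D$, $Q$ and $W$ generate features $X\in\mathcal X$ and $V$, a label
$Y\in\{0,1\}$, a human confidence $H\in\Hcal$, a classifier confidence
$B\in[0,1]$ and a decision $T\in\{0,1\}$ through
\begin{gather*}
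X=f_X(D),\quad V=f_V(D),\quad Y=f_Y(D),\\
H=f_H(X,V,Q),\quad B=f_B(X,H),\quad T=\pi(H,B,W).
\end{gather*}
The set $\Hcal$ is totally ordered and discrete (finite or countable). We write
$S=(H,B)$ and order pairs by $(h,b)\preceq(h',b')$ if $h\le h'$ and $b\le b'$.
We denote the class of all policies by $\Pi(H,B)$ and a policy of maximum
expected utility $\EE_\pi[u(T,Y)]$ by $\pi^*$.

\begin{definition}[Monotone policy]
A policy $\pi$ is monotone if $\pi(s,w)\le\pi(s',w)$ for all $s\preceq s'$ and
all $w$.
\end{definition}

Of the four conditions imposed on the utility $u$ in~\cite{cg23}, we need only
the two that are also kept in~\cite{csg26}:
\[
g_1:=u(1,1)-u(0,1)>0\qquad\text{and}\qquad g_0:=u(0,0)-u(1,0)>0.
\]
Let $c=g_0/(g_0+g_1)\in(0,1)$ be the break-even probability. Substituting
$t,y\in\{0,1\}$ shows that
\begin{equation}\label{eq:utility}
u(t,y)=u(0,y)+(g_0+g_1)\,t\,(y-c).
\end{equation}

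\begin{definition}[Human-alignment~\cite{cg23}]
The function $f_B$ is $\alpha$-aligned with respect to $f_H$ if there are sets
$\Sbar_h\subseteq\mathcal X\times\{h\}$, $h\in\Hcal$, with
$P((X,H)\in\Sbar_h)\ge(1-\alpha/2)P(H=h)$, such that
$q(h,b):=P(Y=1\mid B=b,\,(X,H)\in\Sbar_h)$ satisfies
\begin{equation}\label{eq:align}
q(r)-q(s)\le\alpha\qquad\text{whenever } r\preceq s.
\end{equation}
\end{definition}

Let $G$ be the event that $(X,H)\in\Sbar_H$. We call instances outside $G$
\emph{exempt}. Summing the size condition\footnote{In~\cite{cg23}, the
condition is written $|\Sbar_h|\ge(1-\alpha/2)|\mathcal S_h|$, with
$\mathcal S_h=\mathcal X\times\{h\}$, and is used to bound probabilities. We
therefore read size as probability mass, which agrees with counting on a
uniformly sampled finite population. Counting under an arbitrary distribution
would let the exempt instances carry almost all the mass, and the theorem would
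be false.} over $h$ gives $P(G^c)\le\alpha/2$, and by definition
$q(s)=P(Y=1\mid S=s,G)$. Eq.~\ref{eq:align} concerns the set $\Ccal$ of pairs at
which $q$ is defined, which contains $S$ almost surely on $G$. If $B$ is
discrete, $\Ccal=\{s:P(S=s,G)>0\}$. In general, we fix a version of $q$ that
satisfies Eq.~\ref{eq:align}.

\section{Monotone Decision Making Under Human-Alignment}

Call $r\in\Ccal$ a \emph{witness} for a pair $s\in\Hcal\times[0,1]$ if
$r\preceq s$ and $q(r)>c+\alpha/2$. Our main result says that it suffices to
act exactly when there is a witness.\footnote{Appendix~\ref{app:proofs}
contains the proofs.}

\begin{theorem}\label{th:main}
Suppose $f_B$ is $\alpha$-aligned with respect to $f_H$. Then the deterministic
policy $\pi(s)=\one[s\text{ has a witness}]$ is monotone and, for every
$\pi'\in\Pi(H,B)$,
\[
\EE_{\pi'}[u(T,Y)]\le\EE_\pi[u(T,Y)]+\alpha\,(g_0+g_1).
\]
\end{theorem}

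The reason is that $q\le c+\alpha/2$ wherever $\pi$ does not act, and
$q>c-\alpha/2$ wherever it does. Hence, in units of $g_0+g_1$, deviating from
$\pi$ gains at most $\alpha/2$ on $G$. It gains at most $1$ on the remaining
event, whose probability is at most $\alpha/2$.

Taking $\pi'=\pi^*$ and using $g_0>0$, we obtain the main theorem
of~\cite[Section~4]{cg23}.

\begin{corollary}\label{cor:original}
If $f_B$ is $\alpha$-aligned with respect to $f_H$, some monotone
$\pi\in\Pi(H,B)$ satisfies
\[
\EE_{\pi^*}[u(T,Y)]\le\EE_\pi[u(T,Y)]
+\alpha\Big[u(1,1)-u(0,1)+\tfrac32\big(u(0,0)-u(1,0)\big)\Big].
\]
In particular, if $\alpha=0$, some monotone policy is optimal.
\end{corollary}

\section{Achieving the Optimal Constant via a Tuned Cutoff}

We now ask how far the constant can be lowered. Define the \emph{loss} of a
policy $\pi$ as $\EE_{\pi^*}[u(T,Y)]-\EE_\pi[u(T,Y)]$. For
$\theta\in[0,\alpha]$, let $\pi_\theta$ be the policy of Theorem~\ref{th:main}
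with the cutoff $c+\alpha/2$ replaced by $c+\theta$. Each $\pi_\theta$ is
monotone, and this family attains the optimal constant.

\begin{theorem}\label{th:sharp}
Let $K=\frac14(g_0+g_1)+\frac12\max\{g_0,g_1\}$ and $\bar c=\min\{c,1-c\}$.
\begin{enumerate}
\item[(i)] Under $\alpha$-alignment, some $\pi_\theta$ has loss at most
$K\alpha$.
\item[(ii)] For every $0<\alpha<2\bar c$, there is an $\alpha$-aligned process
in which every monotone policy has loss at least
$K\alpha-(g_0+g_1)\alpha^2/(8\bar c)$.
\end{enumerate}
\end{theorem}

Letting $\alpha\to0$ shows that, whatever the utility function, no constant
below $K$ is valid for all $\alpha$. For example, if the utility is accuracy
($g_0=g_1=1$), Corollary~\ref{cor:original} gives $5\alpha/2$,
Theorem~\ref{th:main} gives $2\alpha$ and Theorem~\ref{th:sharp} gives
$\alpha$.

\section{Discussion and Limitations}

\xhdr{Role of the margin}
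Without the margin, the policy can miss the bound of
Corollary~\ref{cor:original}. Let $u(1,1)=4$, $u(0,0)=1$ and
$u(1,0)=u(0,1)=0$, so that $c=0.2$. Let $H$ be constant and let $B=X$ take four
increasing values, with masses $(0.05,0.01,0.01,0.93)$ and probabilities of a
positive label $(1,0,0.21,0.11)$. Exempting the first value gives
$0.1$-alignment. The optimal decisions are $(1,0,1,0)$, while the cutoff $c$
gives $(0,0,1,1)$. The loss is $0.05\cdot4+0.93\cdot5\cdot0.09=0.6185$, which
exceeds the bound $0.55$.

The formula defining the repaired policy in~\cite[Appendix~A.3]{cg23} also
gives $(0,0,1,1)$ here. The last estimate of that proof takes the maximum of
the losses on the two sides of the threshold, whereas in this example they add
up. By Theorem~\ref{th:main}, the statement of the original theorem is
unaffected.

\xhdr{Scope}
As in the original proof, our policy depends on $q$, and we do not study
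whether a person would discover it. Theorem~\ref{th:sharp} determines the
worst-case loss only up to order $\alpha^2$. Moreover, its lower bound uses a
classifier that is aligned but not calibrated, so assuming calibration as well
may allow a smaller constant.

\section{Conclusions}

We have derived the near-optimality of monotone policies under human-alignment
from an explicit policy and one pointwise inequality. The same policy, with a
tuned cutoff, attains the best possible constant.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

A witness for $s$ is a witness for every $s'\succeq s$, so $\pi$ is monotone.
In particular, each set $\{b:\pi(h,b)=1\}$ is an interval, so $\pi$ is
measurable.

Let $s\in\Ccal$. If $\pi(s)=0$, then $s$ is not its own witness, so
$q(s)\le c+\alpha/2$. If $\pi(s)=1$, with witness $r$, then Eq.~\ref{eq:align}
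gives $q(s)\ge q(r)-\alpha>c-\alpha/2$. Hence,
\begin{equation}\label{eq:pointwise}
(t-\pi(s))\,(q(s)-c)\le\alpha/2\qquad\text{for } t\in\{0,1\}.
\end{equation}

Let $\Delta=\pi'(S,W)-\pi(S)$. Since $W$ is independent of $(S,Y,\one_G)$, we
have $\EE[Y\mid S,W,\one_G]=q(S)$ on $G$. Together with Eq.~\ref{eq:utility},
this gives
\begin{equation}\label{eq:split}
\frac{\EE_{\pi'}[u(T,Y)]-\EE_\pi[u(T,Y)]}{g_0+g_1}
=\EE[\Delta\,(Y-c)]
=\EE[\one_G\,\Delta\,(q(S)-c)]+\EE[\one_{G^c}\,\Delta\,(Y-c)].
\end{equation}
The first term is at most $\alpha/2$ by Eq.~\ref{eq:pointwise}. The second is
at most $P(G^c)\le\alpha/2$, because $|\Delta\,(Y-c)|\le1$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}

\xhdr{Upper bound}
Theorem~\ref{th:main} covers $\alpha=0$, so let $\alpha>0$. We can write
$\pi_\theta(s)=\one[m(s)>c+\theta]$, where
$m(s)=\sup\{q(r):r\in\Ccal,\ r\preceq s\}$ and $\sup\emptyset=0$. Since $m$ is
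monotone, $\pi_\theta(s)$ is jointly measurable in $(\theta,s)$.

Fix $s\in\Ccal$ and $t\in\{0,1\}$, and put $x=q(s)-c$. The quantity
$(t-\pi_\theta(s))\,x$ is at most $|x|$. If $x>0$, it is positive only when
$\pi_\theta(s)=0$, which forces $\theta\ge|x|$. If $x<0$, it is positive only
when $\pi_\theta(s)=1$, which by Eq.~\ref{eq:align} forces
$\theta<\alpha-|x|$. Therefore,
\[
\frac1\alpha\int_0^\alpha(t-\pi_\theta(s))\,x\,d\theta
\le\frac{|x|\,\max\{\alpha-|x|,0\}}{\alpha}\le\frac\alpha4 .
\]
Eq.~\ref{eq:split} holds equally with $\pi_\theta$ in place of $\pi$. Take
$\pi'=\pi^*$ and average over $\theta\in[0,\alpha]$. By Fubini's theorem, the
first term averages to at most $\alpha/4$. The second is at most
$\frac\alpha2\max\{c,1-c\}$. After multiplying by $g_0+g_1$, the average loss
is at most $K\alpha$, so some $\pi_\theta$ has loss at most $K\alpha$.

\xhdr{Lower bound}
Take $H$ constant. Replacing $(Y,T,B)$ by $(1-Y,1-T,1-B)$ and $u(t,y)$ by
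$u(1-t,1-y)$ swaps $g_0$ and $g_1$ and preserves alignment, monotonicity and
loss. We may thus assume $g_1\ge g_0$, that is, $\bar c=c$. Let
$X\in\{1,2,3,4\}$, $B=X/5$ and $p=\frac12\big(1-\frac{\alpha}{2c}\big)$, with
\begin{center}
\begin{tabular}{lcccc}
\toprule
$i$ & $1$ & $2$ & $3$ & $4$\\
\midrule
$P(X=i)$ & $\alpha/2$ & $\alpha g_1/(2g_0)$ & $p$ & $p$\\
$P(Y=1\mid X=i)$ & $1$ & $0$ & $c+\alpha/2$ & $c-\alpha/2$\\
\bottomrule
\end{tabular}
\end{center}
The masses sum to one because $1+g_1/g_0=1/c$, and all entries lie in $[0,1]$
because $\alpha<2c\le1$. Exempting $X=1$ shows that the process is
$\alpha$-aligned.

The optimal decisions are $(1,0,1,0)$. Under a monotone policy, the
probabilities $t_i=P(T=1\mid X=i)$ satisfy $t_1\le t_2$ and $t_3\le t_4$. By
Eq.~\ref{eq:utility}, its loss is
\[
\frac{\alpha g_1}{2}(1-t_1+t_2)+\frac{p\alpha(g_0+g_1)}{2}(1-t_3+t_4)
\ge\frac{\alpha g_1}{2}+\frac{p\alpha(g_0+g_1)}{2}
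=K\alpha-\frac{(g_0+g_1)\alpha^2}{8c},
\]
as claimed. \qed

\end{document}
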